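\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{obe}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{\bf Existence and non-existence of minimizers for generic loads in non-linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Saint Venant--Kirchhoff energy has a minimizer exactly when some equilibrium has positive semi-definite stress. We ask whether this happens for a typical body force. The answer depends on the smoothness of the force, and roughness helps.

In three dimensions a unique minimizer exists for generic forces of any small negative Sobolev order, whereas no minimizer exists for an open dense set of forces in $W^{1,q}$, $4/3\le q<3/2$. In plane strain we find the exact threshold: existence is generic in $H^s$ if and only if $s<1$.
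\end{abstract}

\section{Introduction}

We first fix the variational problem. The body occupies a bounded connected Lipschitz domain $\Omega\subset\R^d$, with $d=3$, or $d=2$ for plane strain. Its boundary $\Gamma$ is split into a clamped part $\Gamma_0$ of positive surface measure and a remainder $\Gamma_1$. Displacements belong to
$$U=\{u\in W^{1,4}(\Omega;\R^d)\;:\;u=0\text{ on }\Gamma_0\}.$$
Given Lam\'e constants $\lambda,\mu>0$, put $HA=\lambda(\tr A)I+2\mu A$ for symmetric $A$. With $F=I+\nabla u$, the strain, the stress and the stored energy are
$$E(F)=\tfrac12(F^TF-I),\qquad \sigma=HE(F),\qquad W(F)=\tfrac12HE(F):E(F).$$
A traction $\hat f\in L^2(\Gamma_1;\R^d)$ is fixed throughout, while the body force $f\in U^*$ varies. An equilibrium is a weak solution $u\in U$ of
$$-\dv(F\sigma)=f\ \text{ in }\Omega,\qquad F\sigma\,\mathbf n=\hat f\ \text{ on }\Gamma_1,$$
that is, a critical point of
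$$J_f(u)=\int_\Omega W(I+\nabla u)\,dx-\langle f,u\rangle-\int_{\Gamma_1}\hat f\cdot u\,d\Gamma .$$

This is the primal problem of Botelho \cite{Bo}. The classical complementary energy principle applies to equilibria with $\sigma\ge0$, and the purpose of \cite{Bo} is to weaken that condition. We ask how restrictive the condition really is: \emph{does a typical load admit an equilibrium with $\sigma\geq 0$?} As recalled in Step 1 below, such equilibria are precisely the minimizers of $J_f$ on $U$. So we are asking whether the primal problem typically has a solution.

\begin{obe}
For a matrix, $|A|$ is the Euclidean norm and $\|A\|$ the operator norm. The $L^p$ norm is $\|\cdot\|_p$. We fix an even mollifier $\varrho\geq0$ supported in the unit ball and write $b^\ell(x)=\int\varrho(h)b(x+\ell h)\,dh$. Like every non-negative test function, $\varrho$ satisfies $|\nabla\varrho|^2\le C\varrho$.

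Concerning earlier work, the sufficiency of $\sigma\ge0$ is in Gao and Strang \cite{GS}; see also \cite{GNRT}. Le Dret and Raoult \cite{LR} computed the quasiconvex envelope of $W$, which differs from $W$, so the direct method fails. We use this envelope in the form that Pipkin \cite{Pi} gave for membranes. Recent convex approaches to the model are \cite{SGA,HKKS}.

The closest existence statement we know follows from the variational principles of Ekeland and Lebourg \cite{EL} and Stegall \cite{St}: a minimizer exists for generic $f$ in the whole dual space $U^*$. These principles say nothing about spaces of loads that embed compactly in $U^*$, such as $L^2$. We know of no earlier result on generic existence, or generic non-existence, for this model in such spaces.

Several tools are borrowed. Step 2 is a version of the known stress regularity for convexified problems (compare \cite{CM}). Step 3 uses the renormalization method of DiPerna and Lions \cite{DL}. The slicing argument in Step 6 is Kenderov's (see \cite{Ph}), and the $L^1$ strain bound in Step 10 is familiar from clamped membranes \cite{CMM}. No result of \cite{Bo} is used.
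\end{obe}

\section{The main existence and non-existence result}

By a \emph{load space} we mean a Banach space $X$, continuously embedded in $U^*$, in which $C^\infty(\overline\Omega;\R^d)$ is dense. Examples are $W^{1,q}$ for $1\leq q<\infty$ and $H^s$ for $s>-1/2$, where for $s<0$ we let $H^s$ be the dual of $H^{-s}(\Omega;\R^d)$. A property is \emph{generic} in $X$ if it holds on a countable intersection of dense open sets.

\begin{thm}
Let $\Omega,\Gamma_0,\lambda,\mu,\hat f$ be as above and let $X$ be a load space.
\begin{enumerate}
\item[(i)] If $d=3$ and $L^2$ embeds compactly in $X$, then $J_f$ has exactly one minimizer on $U$ for generic $f\in X$. This covers $X=H^s$ for $-1/2<s<0$.
\item[(ii)] If $d=2$ and $C^1(\overline\Omega)$ embeds compactly in $X$, the same conclusion holds. This covers $L^2$, $C(\overline\Omega)$ and $H^s$ for $-1/2<s<1$.
\item[(iii)] For $d=2,3$ there is a smooth load with a neighbourhood in $W^{1,4/3}$ on which $J_f$ has no minimizer. If $d=3$ and $4/3\le q<3/2$, then $J_f$ has no minimizer for $f$ in an open dense subset of $W^{1,q}$.
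\item[(iv)] There is $c=c(\lambda,\mu,d)>0$ such that, if $\Gamma_0=\Gamma$ and $0<\|f\|_d<c$, then every minimizer has $\det(I+\nabla u)<0$ on a set of positive measure.
\end{enumerate}
In particular, for $d=2$ the existence of a minimizer is generic in $H^s$ if and only if $s<1$.
\end{thm}

\begin{proof}
Steps 1 and 2 are preliminary. Steps 3--5 prove (iii), Steps 6--9 prove (i) and (ii), and Step 10 proves (iv).

\medskip\noindent\emph{Step 1. The convexified problem.}
Define
$$Z(F)=\min_{N\ge0}\ \tfrac12H(E(F)+N):(E(F)+N).$$
Let $N(F)$ be the minimizing symmetric matrix, and put
$$S(F)=H(E(F)+N(F)),\qquad P(F)=FS(F).$$
The minimizer is characterized by $N\ge0$, $S\ge0$, $S:N=0$, and these imply $SN=0$. Thus $N(F)=0$, $Z(F)=W(F)$ and $HE(F)\ge0$ are equivalent. Being a metric projection of $-E$, the matrix $N$ is a Lipschitz function of $E$. By uniqueness it commutes with every orthogonal matrix that commutes with $F^TF$. Hence it acts as a scalar on each eigenspace of $F^TF$.

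Put $D(G|F)=Z(G)-Z(F)-P(F):(G-F)$. Expanding the quadratic form, and using $E(G)-E(F)=\operatorname{sym}(F^T(G-F))+\frac12(G-F)^T(G-F)$, we find
\begin{equation}\label{D}
\begin{split}
D(G|F)={}&\tfrac12H^{-1}(S(G)-S(F)):(S(G)-S(F))\\
&+S(F):N(G)+\tfrac12|(G-F)S(F)^{1/2}|^2 .
\end{split}
\end{equation}
All three terms are non-negative. So $Z$ is convex and $C^1$, with derivative $P$. Since $\tr(E+N)\ge\tr E$, it has quartic growth, and
\begin{equation}\label{growth}
\begin{gathered}
D(G|F)\ge c|G|^4-C(1+|F|^4),\\
|P(G)-P(F)|\le C(1+|F|+|G|)^2|G-F|.
\end{gathered}
\end{equation}

The function $Z$ is the quasiconvex envelope of $W$. Indeed, it is a convex minorant. Conversely, $F=\diag(v_i)$ is obtained by successive rank-one averaging from the matrices $\diag(\pm(v_i^2+2N_{ii})^{1/2})$, at which $W$ equals $Z(F)$. The general case follows by singular value decomposition.

Let $\bar J_f$ be $J_f$ with $Z$ in place of $W$, and let $\M(f)$ be the set of its minimizers on $U$. This set is non-empty, and it stays bounded in $U$ when $f$ stays bounded in $U^*$. By the relaxation theorem \cite[Chapter 9]{Da}, each $u\in U$ is a weak limit of maps $u_k\in u+W^{1,4}_0$ with $J_f(u_k)\to\bar J_f(u)$. Therefore
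\begin{equation}\label{crit}
u\text{ minimizes }J_f\iff u\in\M(f)\text{ and }N(I+\nabla u)=0\text{ a.e.}
\end{equation}
By convexity, the right side says that $u$ is an equilibrium with $\sigma\geq0$. Finally, the Euler--Lagrange equation gives
\begin{equation}\label{exc}
\bar J_f(v)-\bar J_f(u)=\int_\Omega D(I+\nabla v\,|\,I+\nabla u),\qquad u\in\M(f),\ v\in U.
\end{equation}

\medskip\noindent\emph{Step 2. A translation estimate.}
Let $f\in W^{1,4/3}$, $\gamma\in C_c^\infty(\Omega)$ and $0\le\tau\le1$. Suppose that $u$ minimizes $\bar J_f(u)+\frac\tau2\int\gamma^2|\nabla u|^2$, and put $F=I+\nabla u$. For $\zeta\in C_c^\infty(\Omega)$ and small $h\in\R^d$, set $u_h(x)=u(x+\zeta(x)h)$. We claim that
\begin{equation}\label{trans}
\int_\Omega D(I+\nabla u_h|F)+\frac\tau2\int_\Omega\gamma^2|\nabla u_h-\nabla u|^2\le C|h|^2,
\end{equation}
where $C$ is independent of $\tau$ and depends on $u,f$ only through bounds for $\|F\|_4$ and $\|f\|_{W^{1,4/3}}$.

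The left side is the increase of the functional from $u$ to $u_h$, and it is minimal at $h=0$. So it suffices to show that the value of the functional at $u_h$ is $C^{1,1}$ in $h$. For the gradient terms, this follows from the substitution $z=x+\zeta(x)h$ and \eqref{growth}. The derivative of $\int f\cdot u_h$ in $h_j$ is $\int\zeta f\cdot(\partial_ju)(x+\zeta h)\,dx$. The same substitution moves all dependence on $h$ to the factor containing $f$. This derivative is therefore Lipschitz in $h$, with constant $C\|f\|_{W^{1,4/3}}\|\nabla u\|_4$, and the claim follows.

Take $\zeta=1$ near a given compact set. By \eqref{D}, \eqref{trans} and the identity
\begin{equation}\label{dP}
P(G)-P(F)=G(S(G)-S(F))+(G-F)S(F),
\end{equation}
we obtain, with bounds of the same kind,
\begin{equation}\label{reg}
S(F)\in H^1_{\rm loc},\qquad P(F)\in W^{1,4/3}_{\rm loc},\qquad \sqrt\tau\,\gamma F\in H^1 .
\end{equation}
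Only compactly supported variations were used. By convexity, the case $\tau=0$ thus applies to every $W^{1,4}$ solution of $-\dv P(\nabla y)=f$ on an open set.

\medskip\noindent\emph{Step 3. Folds transmit no force.}
Put $B(S)=I+2H^{-1}S$, so that $B(S(F))=F^TF+2N(F)$. Let $F\in L^4$ be a gradient with $N(F)=0$ a.e., $S=S(F)\in H^1_{\rm loc}$ and $P=P(F)\in W^{1,4/3}_{\rm loc}$. Let $\chi=\operatorname{sign}\det F$, and let $\psi$ be smooth with compact support in $\{S:B(S)>0\}$. We claim that
\begin{equation}\label{fold}
\dv(\chi\,\psi(S)P)=\chi\,\dv(\psi(S)P).
\end{equation}

The commutator lemma \cite[Lemma II.1]{DL} states that, for $a\in H^1_{\rm loc}$ and $b\in L^2_{\rm loc}$,
$$a\,\partial_kb^\ell-\big(\partial_k(ab)-b\,\partial_ka\big)^\ell\to0\quad\text{in }L^1_{\rm loc}.$$
Hence $(\partial_kF^\ell)S\to\partial_kP-F\partial_kS$ in $L^1_{\rm loc}$. Let $A$ be the $r$-th row of $\psi(S)P$. Since $F^\ell$ is a gradient, we have, summing over $i,j$,
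$$A\cdot\nabla F^\ell_{mk}=\psi(S)F_{rj}\,(\partial_kF^\ell_{mi})S_{ij}.$$
Where $\psi(S)\ne0$, the relation $F^TF=B(S)$ confines $F$ to a compact set $\mathcal K$ of invertible matrices. So $A\cdot\nabla F^\ell$ converges in $L^1_{\rm loc}$ to a matrix field $Y$, which vanishes where $A=0$.

Choose $\beta\in C_c^1(\R^{d\times d})$ equal to $\operatorname{sign}\det$ near $\mathcal K$. Passing to the limit in the product rule for $\beta(F^\ell)A$ gives
$$\dv(\beta(F)A)=\beta(F)\dv A+\beta'(F):Y .$$
Where $A\ne0$ we have $\beta(F)=\chi$ and $\beta'(F)=0$. Where $A=0$ we have $Y=0$ and $\dv A=0$ a.e. This proves \eqref{fold}.

\medskip\noindent\emph{Step 4. A state that minimizers cannot approach.}
Let $F_t=\diag(t,\frac12,\dots,\frac12)$. The transverse entries of $HE(F_t)$ equal
$$\tfrac\lambda2(t^2-1)-\tfrac38\big((d-1)\lambda+2\mu\big),$$
which changes sign at some $t_0>1$. The first entry is larger. Thus, for $t$ near $t_0$, the matrix $S(F_t)$ is diagonal and $S_{11}(F_t)\ge c>0$. For $t>t_0$ we have $N(F_t)=0$ and $S(F_t)>0$, while for $t<t_0$ we have $N(F_t)\ne0$.

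By \eqref{D}, the function $p(t)=P_{11}(F_t)$ satisfies $(p(t)-p(t'))(t-t')\ge c(t-t')^2$ near $t_0$. So for small $b>0$ we may define $y_0\in W^{2,\infty}((-2,2)^d;\R^d)$ by
$$y_0(z)=(\varphi(z_1),z_2/2,\dots,z_d/2),\qquad p(\varphi'(z_1))=p(t_0)+bz_1 .$$
Write $G_0=\nabla y_0$, $S_0=S(G_0)$ and $P_0=P(G_0)$. Then $g_0:=-\dv P_0=-be_1$. Let $Q=(-1,1)^d$.

\emph{There is $\eta_0>0$ such that no $y\in W^{1,4}(Q;\R^d)$ satisfies}
\begin{equation}\label{no}
\begin{gathered}
N(\nabla y)=0\ \text{a.e.},\qquad \int_QD(\nabla y|G_0)\le\eta_0,\\
\|\dv P(\nabla y)+g_0\|_{W^{1,4/3}(Q)}\le\eta_0 .
\end{gathered}
\end{equation}
Otherwise, take solutions $y_k$ for $\eta_0=1/k$. Put $G_k=\nabla y_k$, and define $S_k,P_k,g_k$ accordingly. By \eqref{D}, $S_k\to S_0$ and $(G_k-G_0)S_0^{1/2}\to0$ in $L^2$. The sequence $G_k$ is bounded in $L^4$, so $P_k\to P_0$ in $L^{4/3}$ by \eqref{dP}. By Step 2, $S_k$ is bounded in $H^1_{\rm loc}$.

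If $\nabla y$ is a weak limit point of $G_k$, then $\partial_1(y-y_0)=0$ in $Q$, and $\nabla(y-y_0)=0$ where $z_1>0$. Hence $G_k\rightharpoonup G_0$ in $L^4$. By weak continuity of determinants, $\det G_k\rightharpoonup\det G_0$ in $L^{4/d}$.

Choose $\psi$ as in Step 3, equal to $1$ near the compact set $S_0(\overline Q)$, and let $\chi_k=\operatorname{sign}\det G_k$. Then
$$\chi_k\psi(S_k)=\frac{\psi(S_k)\det G_k}{\sqrt{\det B(S_k)}}\ \overset{*}{\rightharpoonup}\ \chi_0:=\frac{\det G_0}{\sqrt{\det B(S_0)}}\quad\text{in }L^\infty .$$
Identity \eqref{fold} reads
$$\dv(\chi_k\psi(S_k)P_k)=-\chi_k\psi(S_k)g_k+\chi_kP_k\nabla(\psi(S_k)).$$
The last term is bounded by $C|\nabla S_k|$ and vanishes outside a set whose measure tends to zero. So it tends to zero in $L^1_{\rm loc}$, and in the limit $\dv(\chi_0P_0)=\chi_0\dv P_0$. The function $\chi_0$ is Lipschitz and $(P_0)_{11}>0$, so $\partial_1\chi_0=0$. But $\chi_0=1$ for $z_1>0$ and $\chi_0<1$ for $z_1<0$, a contradiction.

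\medskip\noindent\emph{Step 5. Proof of (iii).}
We insert a small copy of $y_0$ into a given state. Let $f$ be any smooth load, $u\in\M(f)$ and $F=I+\nabla u$. Let $x_0$ be an $L^4$ Lebesgue point of $F$, with value $F_*$. Choose $v\in W^{2,\infty}$, compactly supported in the ball $B_5$, with $F_*z+v(z)=y_0(z)$ on $(-2,2)^d$. The function
$$g=-\dv\big(P(F_*+\nabla v)-P(F_*)\big)$$
is bounded and has mean zero. Given $\delta>0$, mollify it to obtain $g'\in C_c^\infty(B_5)$ of mean zero, with $g'=g_0$ on $Q$ and $\|g'-g\|_{4/3}\le\delta$. With $z=(x-x_0)/r$, set
$$f_r=f+r^{-1}g'(z),\qquad u_r=u+rv(z),\qquad \tilde F(z)=F(x_0+rz).$$
For $\phi\in U$ put $\tilde\phi(z)=\phi(x_0+rz)/r$. The equation for $u$ gives
$$\bar J_{f_r}'(u_r)\phi=r^d\int_{B_5}\big(R_r:\nabla\tilde\phi+(g-g')\cdot\tilde\phi\big)\,dz,$$
where $R_r=P(\tilde F+\nabla v)-P(\tilde F)-P(F_*+\nabla v)+P(F_*)$ tends to zero in $L^{4/3}(B_5)$. By Poincar\'e's inequality, $|\bar J'_{f_r}(u_r)\phi|\le C\delta r^d\|\nabla\tilde\phi\|_{L^4(B_5)}$ for small $r$. In this step $C$ is independent of $\delta$ and $r$.

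Let $f'$ be close to $f_r$ in $W^{1,4/3}$, the closeness depending on $\delta$ and $r$. Let $u'\in\M(f')$, and put
$$G(z)=I+\nabla u'(x_0+rz),\qquad \mathcal I=\int_{B_5}D(G|\tilde F+\nabla v)\,dz.$$
From $\bar J_{f'}(u')\le\bar J_{f'}(u_r)$ and \eqref{growth} we get
$$\mathcal I\le r^{-d}\big(|\bar J'_{f_r}(u_r)(u'-u_r)|+|\langle f'-f_r,u'-u_r\rangle|\big)\le C\delta(1+\mathcal I).$$
For small $\delta$ it follows that $\mathcal I\le C\delta$ and $\|G\|_{L^4(B_5)}\le C$. Since $\tilde F+\nabla v\to G_0$ in $L^4(Q)$, we obtain $\int_QD(G|G_0)\le C\delta$ for small $r$. On $Q$ we also have
$$-\dv P(G)=g_0+rf(x_0+rz)+r(f'-f_r)(x_0+rz).$$
Fix $\delta$ small. For every small $r$ and all $f'$ near $f_r$, both inequalities in \eqref{no} hold for $G$. So $N(G)$ does not vanish a.e., and by \eqref{crit} $J_{f'}$ has no minimizer.

This proves the first assertion of (iii). If $d=3$ and $q<3/2$, then $\|f_r-f\|_{W^{1,q}}=O(r^{3/q-2})\to0$. Since smooth loads are dense, the second assertion follows.

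\medskip\noindent\emph{Step 6. Reduction of (i) and (ii) to one estimate.}
Let $O\subset X$ be non-empty, open and bounded, and let $\varepsilon>0$. Write $\M(O)=\bigcup_{f\in O}\M(f)$. There is a non-empty open set $O'\subset O$ such that
\begin{equation}\label{slice}
\|\nabla u-\nabla u'\|_2\le\varepsilon\qquad\text{for all }u,u'\in\M(O').
\end{equation}
To see this, let $R$ be the supremum of $\|\nabla u\|_2$ on $\M(O)$. We may assume $R>0$, and we take $0<\delta<R$. Smooth loads are dense in the dual of the Hilbert space $\{u\in H^1:u=0\text{ on }\Gamma_0\}$, normed by $\|\nabla u\|_2$. So there are $f_1\in O$, $u_1\in\M(f_1)$ and a smooth $\xi$ of dual norm at most $1$ with $\langle\xi,u_1\rangle>R-\delta$. Fix $a>0$ with $f_2=f_1+a\xi\in O$. For $f\in O$ and $u\in\M(f)$, minimality gives $\langle f-f_1,u-u_1\rangle\ge0$, whence
$$a\langle\xi,u-u_1\rangle\ge-C\|f-f_2\|_X.$$
Thus $\langle\xi,u\rangle>R-\delta$ on $\M(O')$ for a small ball $O'$ about $f_2$. The parallelogram law gives $\|\nabla u-\nabla u'\|_2^2\le8R\delta$, and \eqref{slice} follows.

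Fix an open set $\omega\Subset\Omega$ with $|\Omega\setminus\omega|\le\varepsilon$. We now select $f\in O'$ and $u\in\M(f)$, and write $F=I+\nabla u$.

If $d=2$, let $f\in O'$ be a non-zero polynomial and let $u\in\M(f)$ be arbitrary. By \eqref{reg}, $f=-\dv P(F)$ vanishes a.e.\ on $\{P(F)=0\}$. Hence $S(F)\ne0$ a.e.

If $d=3$, take a smooth $f_3\in O'$ and $\gamma\in C_c^\infty(\Omega)$ equal to $1$ near $\overline\omega$. Let $u$ minimize $\bar J_{f_3}(u)+\frac\tau2\int\gamma^2|\nabla u|^2$. Then $u\in\M(f)$ for $f=f_3+\tau\dv(\gamma^2\nabla u)$, and $\|f-f_3\|_2\le C\sqrt\tau$ by \eqref{reg}. Fix $\tau>0$ so small that $f\in O'$. Then $F\in H^1$ near $\overline\omega$.

In both cases $u$ satisfies \eqref{trans}. Put
$$t(G)=\frac{\min\{1,\|N(G)\|\}}{8(1+|G|)} .$$
In Steps 7--9 we prove that, with an absolute constant $C_0$,
\begin{equation}\label{key}
\int_\omega t(F)^2\le C_0\varepsilon^2 .
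\end{equation}

This suffices. Indeed, $\|F\|_4$ and $\|N(F)\|_2$ are bounded in terms of $O$. So \eqref{key} forces $N(F)\to0$ in measure, and hence in $L^1(\Omega)$, as $\varepsilon\to0$. By \eqref{slice} and the Lipschitz dependence of $N$ on $E$, the same holds uniformly on $\M(O')$. For $k\geq1$, take the union of all open sets $O'$ such that $\M(O')$ has diameter at most $1/k$ in the norm $\|\nabla\cdot\|_2$ and $\|N(I+\nabla u')\|_1\le1/k$ for all $u'\in\M(O')$. We have just seen that this union is dense in $X$. If a load belongs to it for every $k$, then its set $\M$ consists of one element, with $N=0$. Now \eqref{crit} gives (i) and (ii).

\medskip\noindent\emph{Step 7. Directions in which $Z$ is flat.}
In Steps 7--9, $C$ may depend on all choices made, but not on $\ell$. Take $\zeta=1$ near $\overline\omega$ in Step 2, and define
$$\bar u_\ell=\int\varrho(h)\,u_{\ell h}\,dh,\qquad e_\ell(x)=\int\varrho(h)D(F(x+\ell h)|F^\ell(x))\,dh .$$
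Then $\bar u_\ell\in U$, $\bar u_\ell\to u$ in $H^1$, and $I+\nabla\bar u_\ell=F^\ell$ on $\omega$. The definition of $D$ gives $\int\varrho(h)D(F(x+\ell h)|F(x))\,dh=e_\ell(x)+D(F^\ell(x)|F(x))$. So \eqref{trans} and convexity yield
\begin{equation}\label{moll}
\int_\Omega D(I+\nabla\bar u_\ell|F)+\int_\omega e_\ell\le C\ell^2 .
\end{equation}

Let $x_0\in\omega$ be a Lebesgue point of $F$ and of $|\nabla(S(F))|$. Put $F_*=F(x_0)$ and $N_*=N(F_*)$. Assume that $t_*=t(F_*)>0$ and, if $d=2$, that $S(F_*)\ne0$. Choose an eigenvalue of $F_*^TF_*$ on whose eigenspace $N_*$ acts as $\|N_*\|$. Let $V$ be a small closed ball about $F_*$, of radius at most $\frac12$. For $G\in V$, let $\Pi(G)$ and $\Pi'(G)$ be the spectral projections of $G^TG$ and $GG^T$ for the eigenvalues near the chosen one. Choose smooth unit vectors $n(G)$ and $\nu(G)$ in their respective ranges.

If $V$ is small, then $N(G)\ge\frac12\|N_*\|\Pi(G)$ and $S(G)\Pi(G)=0$. Moreover $G^T\nu$ lies in the range of $\Pi(G)$. For $|t|\le2t_*$ the matrix
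$$E(G+t\nu\otimes n)-E(G)=t\operatorname{sym}(G^T\nu\otimes n)+\tfrac12t^2n\otimes n$$
is supported on that range and has operator norm at most $\frac14\|N_*\|$. Subtracting it from $N(G)$ therefore preserves the conditions that characterize $N$ in Step 1. Consequently,
\begin{equation}\label{flat}
S,\ Z,\ P\ \text{ are constant on }\{G+t\nu(G)\otimes n(G):|t|\le2t_*\},\qquad G\in V .
\end{equation}

Let $A_\ell=\{x\in\omega:F^\ell(x)\in V\}$. We have
\begin{equation}\label{der}
\ell\,\partial_kF^\ell(x)=-\int\partial_k\varrho(h)\big(F(x+\ell h)-F^\ell(x)\big)\,dh .
\end{equation}
With $|\nabla\varrho|^2\le C\varrho$ and \eqref{growth}, this gives
\begin{equation}\label{crude}
(\ell|\nabla F^\ell|)^4\le C(1+e_\ell)\quad\text{on }A_\ell .
\end{equation}
We claim that there are a unit field $\bar n\in H^1(\omega)$ and functions $q_\ell$ with $\|q_\ell\|_{L^2(\omega)}\le C\ell$ such that, on $A_\ell$ and for all unit vectors $m\perp n(F^\ell)$,
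\begin{equation}\label{fine}
\ell\,|(m\cdot\nabla)F^\ell|+\ell\,|\nabla(\nu(F^\ell))|+|n(F^\ell)-\bar n|\le q_\ell .
\end{equation}

If $d=3$, extend $n$ to all matrices by the nearest point projection onto $V$. Since $F\in H^1$ near $\overline\omega$, we may take $\bar n=n(F)$ and $q_\ell=C(\ell|\nabla F^\ell|+|F^\ell-F|)$.

If $d=2$ and $V$ is small, then $S(G)$ and $N(G)$ have rank one for $G\in V$. With $m=n^\perp$ we have $S(G)n=0$ and $S(G)m\cdot m\ge c$. Also $Gn$ is parallel to $\nu$, and $Gm=v\nu^\perp$ with $|v|\ge c$, because $|v|$ is the larger singular value. We show that for every matrix $G'$,
\begin{equation}\label{coer}
\dist(G'-G,\ \R\,\nu\otimes n)^2\le C\,D(G'|G).
\end{equation}
Write $D=D(G'|G)$. If $D>1$, this follows from \eqref{growth}. If $D\le1$, then $G'$ is bounded, and \eqref{D} gives
$$|(G'-G)m|^2+|S(G')-S(G)|^2+N(G')m\cdot m\le CD .$$
Since $N(G')\geq0$, also $|N(G')m\cdot n|\le C\sqrt D$. Now $G'^TG'=B(S(G'))-2N(G')$ and $B(S(G))m\cdot n=0$. Hence $|G'm\cdot G'n|\le C\sqrt D$, and so $|\nu^\perp\cdot G'n|\le C\sqrt D$. This proves \eqref{coer}.

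By \eqref{der} and \eqref{coer}, $\ell\,\partial_kF^\ell$ lies within $C\sqrt{e_\ell}$ of $\R\,\nu\otimes n$. This bounds the first term of \eqref{fine}, since the $k$-th column of $(m\cdot\nabla)F^\ell$ is $(\partial_kF^\ell)m$. It bounds the second term, since $\nu(G+t\nu\otimes n)=\nu(G)$ for small $t$. For the third, let $\tilde n(S)$ be the unit eigenvector near $n(F_*)$ for the smaller eigenvalue of $S$. It is defined on a small closed ball about $S(F_*)$, and we extend it by nearest point projection. After shrinking $V$, we have $n(G)=\tilde n(S(G))$. Put $\bar n=\tilde n(S(F))$. By \eqref{D} and \eqref{moll}, the claim holds with $q_\ell^2=C(e_\ell+D(F^\ell|F))$. We take the ball so small that $|\bar n-n(F_*)|\le1/200$.

\medskip\noindent\emph{Step 8. Oscillations in the direction $\bar n$.}
Put $\alpha=1$ if $d=3$ and $\alpha=2$ if $d=2$. Let $T$ be a sufficiently small cube centred at $x_0$ with an edge parallel to $n(F_*)$. For every $\kappa>0$ we construct scalar functions $g_\ell\in C_c^\infty(T)$ such that, for small $\ell$,
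\begin{equation}\label{osc}
\begin{gathered}
|g_\ell|\le\kappa\ell,\qquad|\nabla g_\ell|\le\tfrac32,\qquad|\nabla^kg_\ell|\le C\ell^{1-k}\quad(k=2,3),\\
\int_T|\nabla g_\ell-(\bar n\cdot\nabla g_\ell)\bar n|^2\le C\ell^\alpha,\qquad
\liminf_{\ell\to0}\int_T|\nabla g_\ell|^2\ge\frac{|T|}{128}.
\end{gathered}
\end{equation}

Let $d=3$. Divide $T$ into equal cubes $T_j$ of side comparable to $\sqrt\ell$, and let $n_j$ be the mean of $\bar n$ on $T_j$. Let $\zeta_j\in C_c^\infty(T_j;[0,1])$ be rescaled copies of one cutoff whose square has mean at least $\frac12$. Set
$$g_\ell=\kappa\ell\sum_j\zeta_j\sin\frac{n_j\cdot x}{\kappa\ell}.$$
On $T_j$ we have $\nabla g_\ell=\zeta_jn_j\cos(n_j\cdot x/\kappa\ell)+O(\sqrt\ell)$. Poincar\'e's inequality gives $\sum_j\int_{T_j}|\bar n-n_j|^2\le C\ell$. In particular $|n_j|\to1$ in mean, and averaging the cosine shows that the lower limit in \eqref{osc} is at least $|T|/4$. The other bounds follow directly.

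Let $d=2$. Choose coordinates in which $T=(-r,r)^2$ and $n(F_*)=(0,1)$. Then $\bar n$ is parallel to $(-a,1)$, where $a\in H^1$ and $|a|\le1/100$. By the choice of $x_0$, $\int_{2T}|\nabla a|=O(r^2)$. Let $a_\delta$ be a mollification of $a$. For $|b|<3r/2$ and $|x_1|\le r$, solve
$$\partial_1\Phi(x_1,b)=a_\delta(x_1,\Phi(x_1,b)),\qquad \Phi(-r,b)=b .$$
These curves cover $T$ and stay in $2T$. Along each of them, $\partial_b\Phi=\exp\int_{-r}^{x_1}\partial_2a_\delta$.

Call $b$ good if $\int_{-r}^r|\partial_2a_\delta|\,dx_1\le1$ along its curve, and bad otherwise. On a bad curve, $\partial_b\Phi\ge e^{-1}$ until this integral reaches $1$. Changing variables shows that the bad set has measure at most $e\int_{2T}|\nabla a_\delta|$, which is $O(r^2)$ for small $\delta$. Define
$$\theta(x_1,\Phi(x_1,b))=\tfrac13\,|\{b'<b:\ b'\text{ is good}\}| .$$
Then $0\le\partial_2\theta\le e/3$ and $\partial_1\theta+a_\delta\partial_2\theta=0$. For small $r$ we also have $\theta(x_1,r/2)-\theta(x_1,-r/2)\ge r/4$. Letting $\delta\to0$ along a subsequence, we obtain a Lipschitz function $\theta$ on $T$ with
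$$|\nabla\theta|\le1,\qquad\bar n^\perp\cdot\nabla\theta=0,\qquad\int_{T/2}|\nabla\theta|^2\ge|T|/64 .$$

Take $\zeta_0\in C_c^\infty(T;[0,1])$ equal to $1$ on $T/2$, and set $g_\ell=\kappa\ell\,\zeta_0\sin(\theta^\ell/\kappa\ell)$. The pointwise bounds in \eqref{osc} are immediate. The function
$$\bar n^\perp(x)\cdot\nabla\theta^\ell(x)=\int\varrho(h)\big(\bar n^\perp(x)-\bar n^\perp(x+\ell h)\big)\cdot\nabla\theta(x+\ell h)\,dh$$
has norm at most $C\ell$ in $L^2(\supp\zeta_0)$, which gives the first integral bound. Finally, $\nabla\theta^\ell\to\nabla\theta$ in $L^2_{\rm loc}$, while $\cos(2\theta^\ell/\kappa\ell)\nabla\theta^\ell\rightharpoonup0$, being a bounded gradient of a function of size $O(\ell)$. Hence $\int|\nabla g_\ell|^2\to\frac12\int\zeta_0^2|\nabla\theta|^2\ge|T|/128$.

\medskip\noindent\emph{Step 9. Wrinkles, and the proof of \eqref{key}.}
Let $\psi$ be a smooth cutoff supported in the interior of $V$, with $0\le\psi\le1$ and $\psi(F_*)=1$. On $T$ define
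$$w_\ell=t_*\,\psi(F^\ell)\,\nu(F^\ell)\,g_\ell,\qquad v_\ell=t_*\,\nu(F_*)\,g_\ell .$$
We first estimate the energy of $w_\ell$. Its gradient vanishes outside $A_\ell$. On $A_\ell\cap T$ write $G=F^\ell$ and $\Xi=\nabla w_\ell$. Adding the non-negative term $D(G-\Xi|F)$ gives
\begin{equation}\label{sym}
D(G+\Xi|F)\le2D(G|F)+\big[Z(G+\Xi)+Z(G-\Xi)-2Z(G)\big].
\end{equation}
Where $e_\ell>1$, the bracket is at most $C(1+|\Xi|^4)\le Ce_\ell$, by \eqref{crude}. Where $e_\ell\le1$, write $\Xi=t\,\nu\otimes n+\Xi'$ with
$$t=t_*\big(\psi(F^\ell)\,n\cdot\nabla g_\ell+g_\ell\,n\cdot\nabla(\psi(F^\ell))\big).$$
By \eqref{crude}, we can fix $\kappa$, depending on $V$ and $\psi$, so that $|t|\le2t_*$. The remainder $\Xi'$ is bounded, and \eqref{fine} gives
$$|\Xi'|\le C\big(q_\ell+|\nabla g_\ell-(\bar n\cdot\nabla g_\ell)\bar n|\big).$$
By \eqref{flat}, $Z(G\pm\Xi)=Z(G)\pm P(G):\Xi'+O(|\Xi'|^2)$. So the bracket in \eqref{sym} is at most $C|\Xi'|^2$. Together with \eqref{moll} and \eqref{osc}, this yields
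\begin{equation}\label{cost}
\int_TD(F^\ell+\nabla w_\ell|F)\le C\ell^\alpha .
\end{equation}

Next, $\ell\nabla F^\ell\to0$ in $L^2(T)$, so
$$\int_T\nabla v_\ell:\nabla w_\ell=t_*^2\int_T\psi(F)\,\nu(F)\cdot\nu(F_*)\,|\nabla g_\ell|^2+o(1).$$
Since $x_0$ is a Lebesgue point, $\psi(F)\nu(F)\cdot\nu(F_*)$ is as close to $1$ in mean as we wish when $T$ is small. By \eqref{osc}, for all small $T$ we therefore have
\begin{equation}\label{gain}
\int_T\nabla v_\ell:\nabla w_\ell\ge\frac12\int_T|\nabla v_\ell|^2-o(1),\qquad
\liminf_{\ell\to0}\int_T|\nabla v_\ell|^2\ge\frac1{256}\int_Tt(F)^2 .
\end{equation}

This construction is available at almost every point of $\omega$ where $t(F)>0$. By Vitali's theorem, finitely many disjoint such cubes carry at least half of $\int_\omega t(F)^2$. From now on $w_\ell$ and $v_\ell$ denote the sums over these cubes. Put $\tilde u_\ell=\bar u_\ell+w_\ell$ and $\xi_\ell=-\Delta v_\ell$. By \eqref{exc}, \eqref{moll} and \eqref{cost},
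$$\bar J_f(\tilde u_\ell)\le\min\bar J_f+C\ell^\alpha .$$

The loads $\ell^\alpha\xi_\ell$ tend to zero in $U^*$. By \eqref{osc} they are bounded in $L^2$ if $d=3$, and in $C^1$ if $d=2$. The compact embedding assumed in (i) or (ii) now shows that they tend to zero in $X$. Fix $\Lambda>0$. For small $\ell$ the load $f_\ell=f+\Lambda\ell^\alpha\xi_\ell$ lies in $O'$. Take $u'\in\M(f_\ell)$. The inequality $\bar J_{f_\ell}(u')\le\bar J_{f_\ell}(\tilde u_\ell)$ gives $\langle\xi_\ell,\tilde u_\ell-u'\rangle\le C/\Lambda$, with $C$ independent of $\Lambda$. Using \eqref{gain}, the convergence $\bar u_\ell\to u$ and \eqref{slice}, we obtain
$$\tfrac12\|\nabla v_\ell\|_2^2-o(1)\le\langle\xi_\ell,\tilde u_\ell-u\rangle\le\frac C\Lambda+\langle\xi_\ell,u'-u\rangle\le\frac C\Lambda+\varepsilon\|\nabla v_\ell\|_2 .$$
Let $\ell\to0$ and then $\Lambda\to\infty$. It follows that $\limsup\|\nabla v_\ell\|_2\le2\varepsilon$. With \eqref{gain}, this proves \eqref{key} for $C_0=2048$, and hence (i) and (ii).

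\medskip\noindent\emph{Step 10. Proof of (iv).}
In this step the constants depend only on $\lambda,\mu,d$. Suppose that $u\in W_0^{1,4}$ is a minimizer with $\det F\ge0$ a.e. Then $S=HE(F)\ge0$, and $\tr H^{-1}S=\tr S/(d\lambda+2\mu)$. Hence
$$\det F=\sqrt{\det B(S)}\ge1+c|S|-C|S|^2 .$$
For small $S$ this is Taylor's formula, and otherwise the right side is negative for large $C$. Since $\int\det F=|\Omega|$, we get $\|S\|_1\le C\|S\|_2^2$.

Next, $\operatorname{sym}\nabla u=E-\frac12\nabla u^T\nabla u$ and $\frac12\int|\nabla u|^2=\int\tr E$. So $\|\operatorname{sym}\nabla u\|_1\le C\|S\|_1$. Strauss's inequality \cite{Sr} states that $\|u\|_{d/(d-1)}\le C\|\operatorname{sym}\nabla u\|_1$ for compactly supported fields in $\R^d$. Testing the equilibrium equation with $u$ gives
$$c\|S\|_2^2\le\int S:\big(E+\tfrac12\nabla u^T\nabla u\big)=\int f\cdot u\le C\|f\|_d\|S\|_2^2 .$$
If $\|f\|_d$ is small, then $S=0$, and so $f=0$. This proves (iv).
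\end{proof}

\section{Conclusion}

Whether a typical load admits an equilibrium with positive semi-definite stress depends on the regularity of the load. A small rough force can pull out the slack of a convexified solution by wrinkling it, which produces a true minimizer. When the force has one derivative, folds cannot transmit force, and non-existence becomes stable. By part (iv), the minimizers of a clamped body under small non-zero loads necessarily reverse orientation somewhere.

In plane strain the theorem settles the whole scale $H^s$, $s>-1/2$. In three dimensions it gives generic existence for $s<0$ and excludes it for $s\ge1$. We have not decided the range $0\le s<1$, which contains the class $L^2$ used in \cite{Bo}. For that class, part (iii) shows only that the loads without a minimizer are dense. The existence proof stops at $s=0$ because the planes orthogonal to $\bar n$ need not be tangent to a family of surfaces, so Step 8 gives $\ell$ in place of $\ell^2$.

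\end{document}
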